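# A Short Proof of Global Convergence for Federated Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Labbi, Mangold, Tiapkin and Moulines for federated averaging under local Łojasiewicz conditions. We also prove its application to vanilla and entropy-regularized federated softmax policy gradient (FedPG). Expanding each local gradient around the *mean* of the local iterate reduces client drift to one variance estimate. This removes the fourth-moment assumption, the bounded-gradient assumption and one of the two step-size conditions. For FedPG, a single bound on the softmax at complex logits yields the smoothness, bias and heterogeneity constants through Cauchy's estimate, with a better dependence on the horizon.

## 1 INTRODUCTION

In federated reinforcement learning, $M$ agents train one policy in $M$ different environments and communicate only every $H$ gradient steps. Each agent's value satisfies a Łojasiewicz inequality, but the average value need not. Labbi et al. (2026a), hereafter **LMTM**, proved that the last iterate of FedPG still converges globally, with linear speed-up in $M$, up to a floor set by heterogeneity. Their result consists of a general theorem on federated averaging (their Theorems 4.2 and 4.4) and its application to FedPG (their Corollaries 5.1 and 5.3).

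Most of their proof goes into two calculations: a fourth-moment analysis of client drift, and a separate derivation of each regularity constant of the value function. We show that both can be avoided.

**Table 1.** Comparison of the two proofs, with $\Gamma=1/(1-\gamma)$.

| | LMTM | This paper |
|---|---|---|
| Noise moments | second and fourth | second |
| Bounded gradients | required | not required |
| Step-size conditions | two | one |
| Client drift | two coupled recursions, Burkholder's inequality | one Taylor expansion |
| Smoothness, bias, heterogeneity | separate calculations and cited lemmas | one Cauchy estimate |
| Łojasiewicz inequalities, improvement step | cited lemmas, occupancy perturbation | one identity |
| Horizon factor in the rounds, at fixed $\mu$ | $\Gamma^3$ | $\Gamma^2$ |
| Horizon factor in the leading sample term, at fixed $\mu$ | $\Gamma^7$ | $\Gamma^5$ |

The paper makes two contributions.

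- We prove the general theorem for both Łojasiewicz exponents at once, under weaker assumptions and with explicit constants.
- We verify its hypotheses for FedPG from the definitions, without invoking any lemma of LMTM or of the policy gradient literature.

One term of LMTM's Theorem 4.4 is printed with an extra factor $1/L_2$, which their proof does not produce. We prove the corrected statement, and show in Appendix C that the correction is necessary.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the complete proof of the general theorem. Section 5 applies it to FedPG, using two lemmas proved in Appendices A and B.

## 2 RELATED WORK

**FedAvg under third-order smoothness.** The analyses of Yuan and Ma (2020), Glasgow et al. (2022) and Patel et al. (2024) assume a bounded fourth moment of the noise. Glasgow et al. trace the *iterate bias* of local SGD to the difference between the mean gradient and the gradient at the mean. In the convex case they bound this bias in terms of the third derivative and the noise level. Our drift estimate rests on their observation, but needs neither convexity nor a comparison with noiseless gradient descent.

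The algorithm, the local Łojasiewicz framework and the improvement operator are due to LMTM. Their proof also contains a variance recursion and a mean–variance split of the server step. We keep both in shorter form.

**Policy gradient methods.** The non-uniform Łojasiewicz inequalities are due to Mei et al. (2020). Labbi et al. (2026b) give a regularized version without a factor $1/|\mathcal S|$. We rederive these inequalities from the performance difference identity of Kakade and Langford (2002), in its known regularized form (see Liu et al., 2024).

Without regularization, the horizon dependence we obtain for smoothness, truncation bias and variance is known (Papini et al., 2022; Yuan et al., 2022). Our variance bound follows their martingale argument.

**Cauchy estimates.** Bounding real derivatives through a holomorphic extension is classical. Lee et al. (2018), for example, do so for the logistic loss. We do not know of an earlier use for softmax value functions.

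## 3 PRELIMINARIES

**Problem setting.** Agent $c\in[M]$ has a finite MDP $(\mathcal S,\mathcal A,\gamma,\mathsf P_c,\mathsf r_c,\rho)$, with rewards in $[0,1]$ and $|\mathcal A|\ge2$. As in LMTM, we assume $\rho_{\min}=\min_s\rho(s)>0$ and measure heterogeneity by
$$\varepsilon_{\mathsf P}=\max_{c,c',s,a}\|\mathsf P_c(\cdot|s,a)-\mathsf P_{c'}(\cdot|s,a)\|_1,\qquad \varepsilon_{\mathsf r}=\max_{c,c'}\|\mathsf r_c-\mathsf r_{c'}\|_\infty .$$
For a temperature $\lambda\ge0$, the value of a policy $\pi$ is
$$J_c(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_c^{\pi}[Y_t],\qquad Y_t=\mathsf r_c(S_t,A_t)-\lambda\log\pi(A_t|S_t),\qquad S_0\sim\rho .$$
We write $J_c(\theta)$ for the value of the softmax policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and set
$$\Gamma=\frac1{1-\gamma},\qquad K=1+5\lambda\log|\mathcal A| .$$

**Notation.** Unmarked norms are Euclidean norms or the induced operator norms. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2=\min_x\mathbb E\|X-x\|^2$.

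**Standard facts.** Besides elementary inequalities, we use three textbook results.

- *Cauchy's estimate.* If $\varphi$ is holomorphic near the polydisc $\{\xi\in\mathbb C^k:\|\xi\|_\infty\le b\}$ and $|\varphi|\le C$ on it, then $|\partial_1\cdots\partial_k\varphi(0)|\le C/b^k$.
- *Pinsker's inequality.* For probability vectors $x,x'$, we have $\mathrm{KL}(x'\|x)\ge\frac12\|x'-x\|_1^2$.
- A finite, unregularized discounted MDP has an optimal deterministic stationary policy.

## 4 FEDAVG UNDER LOCAL ŁOJASIEWICZ CONDITIONS

**Federated averaging.** Let $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$ have finite suprema $f_c^\star$. Put $F=\frac1M\sum_cf_c$ and $F^\star=\frac1M\sum_cf_c^\star$.

In round $r$, each agent starts at $X_0=\theta^r$ and makes $H$ steps $X_{h+1}=X_h+\eta\,\hat g_c(X_h)$. Given the past, the stochastic gradient $\hat g_c(x)$ has mean $g_c(x)$. Given the previous rounds, the agents run independently. The server averages the $M$ endpoints into $\bar\theta^{r+1}$ and sets $\theta^{r+1}=\mathcal T(\bar\theta^{r+1})$ for an operator $\mathcal T$.

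**Assumption A.** For all $c$ and $x$:

1. $\nabla f_c$ and $g_c$ are $L_2$-Lipschitz.
2. $f_c$ is three times differentiable, and $\|\nabla^3f_c(x)u^{\otimes2}\|\le L_3\|u\|^2$ for all $u$.
3. $\|g_c(x)-\nabla f_c(x)\|\le\beta$, and $\hat g_c(x)$ has conditional variance at most $\sigma^2$.
4. $\frac1M\sum_c\|\nabla f_c(x)-\nabla F(x)\|^2\le\zeta^2$.

LMTM's Assumption A-1 implies Assumption A with $\sigma=\min(\sigma_2,\sigma_4)$. Item 4 can be rewritten as
$$G(x):=\frac1M\sum_c\|\nabla f_c(x)\|^2\le\|\nabla F(x)\|^2+\zeta^2. \tag{1}$$

**Ascent lemma.** The errors of the gradient oracle enter only through
$$\mathcal N=4\beta^2+\frac{2\eta L_2\sigma^2}{M}+4\eta^4(H-1)^2L_3^2\sigma^4 .$$

**Lemma 4.1.** *Assume A and $\eta HL_2\le1/6$. With $q=\eta(H-1)L_2$, and conditionally on the previous rounds,*
$$\mathbb EF(\bar\theta^{r+1})\ge F(\theta^r)+\frac{\eta H}2\Big(\frac12\|\nabla F(\theta^r)\|^2-8q^2\zeta^2-\mathcal N\Big).$$

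*Proof.* Write $\theta=\theta^r$. Fix an agent $c$, and let $m_h=\mathbb EX_h$ and $v_h=\operatorname{Var}X_h$.

**The variance.** The map $x\mapsto x+\eta g_c(x)$ is $(1+\eta L_2)$-Lipschitz, and the fresh noise is centered given the past. Hence $v_{h+1}\le(1+\eta L_2)^2v_h+\eta^2\sigma^2$. Since $(1+\eta L_2)^{2H}\le e^{1/3}<2$,
$$v_h\le2h\eta^2\sigma^2\qquad(h\le H). \tag{2}$$

**The mean.** Expand $\nabla f_c$ around $m_h$. The linear term has expectation zero, so for $h<H$,
$$\|\mathbb E\nabla f_c(X_h)-\nabla f_c(m_h)\|\le\tfrac12L_3v_h\le\nu:=\eta^2(H-1)L_3\sigma^2 .$$
Let $u_h=\mathbb Eg_c(X_h)-\nabla f_c(\theta)$ and $U_c=\max_{h<H}\|u_h\|$. Then $m_h-\theta=\eta\sum_{i<h}(\nabla f_c(\theta)+u_i)$. For $h<H$ this gives
$$\|u_h\|\le\beta+\nu+L_2\|m_h-\theta\|\le\beta+\nu+q\big(\|\nabla f_c(\theta)\|+U_c\big).$$
As $q\le1/6$, we obtain $U_c\le\frac65(\beta+\nu+q\|\nabla f_c(\theta)\|)$. By Cauchy–Schwarz and $\frac{36}{25}(\frac14+\frac14+\frac18)<1$,
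$$U_c^2\le4\beta^2+4\nu^2+8q^2\|\nabla f_c(\theta)\|^2. \tag{3}$$

**The server step.** Let $u$ be the average of the $u_h$ over steps and agents. The increment $\bar\theta^{r+1}-\theta$ has mean $\eta H(\nabla F(\theta)+u)$. By (2) and independence, its variance is at most $2H\eta^2\sigma^2/M$. Smoothness of $F$ and $\eta HL_2\le1$ give
$$\begin{aligned}\mathbb EF(\bar\theta^{r+1})-F(\theta)&\ge\eta H\langle\nabla F(\theta),\nabla F(\theta)+u\rangle-\frac{\eta H}2\|\nabla F(\theta)+u\|^2-\frac{L_2H\eta^2\sigma^2}M\\&=\frac{\eta H}2\Big(\|\nabla F(\theta)\|^2-\|u\|^2-\frac{2\eta L_2\sigma^2}M\Big).\end{aligned}$$
Finally, $\|u\|^2\le\frac1M\sum_cU_c^2$. Apply (3), (1) and $8q^2\le1/2$. ∎

**Łojasiewicz conditions.** Let $p=2$ for the quadratic condition and $p=1$ for the Polyak–Łojasiewicz condition. Let $\mu>0$.

**Assumption Ł$(p,\mu)$.** The operator satisfies $F(\mathcal T(x))\ge F(x)$ for all $x$. Almost surely, for all $c$ and $0\le r\le R$,
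$$\|\nabla f_c(\theta^r)\|^2\ge2\mu\big(f_c^\star-f_c(\theta^r)\big)^p .$$

LMTM's Assumptions QL-2 and PL-2 impose this inequality on the range of $\mathcal T$, and their proofs also use it at $\theta^0$. Appendix C shows that dropping it at $\theta^0$ costs only a factor $12/11$.

**Theorem 4.2 (Convergence of federated averaging).** *Assume A, Ł$(p,\mu)$ and $\eta HL_2\le1/6$. Let $\Delta_r=F^\star-\mathbb EF(\theta^r)$ and $\mathcal E=\zeta^2+\mathcal N$. Then*
$$\Delta_R\le\frac{\Delta_0}{1+R\Delta_0\,\eta H\mu/2}+\sqrt{\frac{\mathcal E}\mu}\qquad\text{if }p=2, \tag{4}$$
$$\Delta_R\le\Big(1-\frac{\eta H\mu}2\Big)^R\Delta_0+\frac{\mathcal E}\mu\qquad\text{if }p=1. \tag{5}$$

*Proof.* A gradient step of size $1/L_2$ shows that $\|\nabla f_c\|^2\le2L_2(f_c^\star-f_c)$. Average this inequality and the Łojasiewicz inequality over the agents and the randomness. By Jensen's inequality,
$$2\mu\Delta_r^p\le\mathbb EG(\theta^r)\le2L_2\Delta_r . \tag{6}$$
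Put $\kappa=\eta H\mu/2$, $\delta=(\mathcal E/\mu)^{1/p}$ and $w_r=\Delta_r-\delta$. By (1), the bracket in Lemma 4.1 is at least $\frac12G(\theta^r)-\mathcal E$. Since $\mathcal T$ does not decrease $F$,
$$w_{r+1}\le w_r-\kappa(\Delta_r^p-\delta^p). \tag{7}$$

Let $p=2$. We may assume $w_R>0$. By (6), every $\Delta_r$ is at most $L_2/\mu\le1/(12\kappa)$, and so is $\delta<\Delta_R$. Now (7) reads $w_{r+1}\le w_r\big(1-\kappa(\Delta_r+\delta)\big)$, and the second factor is positive. Thus $w_R>0$ forces $w_r>0$ for all $r\le R$. Then $w_{r+1}\le w_r(1-\kappa w_r)$, so $1/w_{r+1}\ge1/w_r+\kappa$. Summing and using $w_0\le\Delta_0$ gives (4).

Let $p=1$. By (6), either all $\Delta_r$ vanish, in which case (5) is trivial, or $\mu\le L_2$ and $\kappa\le1/12$. Now (7) reads $w_{r+1}\le(1-\kappa)w_r$, which gives (5). ∎

Splitting the square root in (4) gives LMTM's Theorem 4.2, without its terms in $(\zeta^2+\beta^2)/L_2$, $\eta\sigma_2^2/M$ and $\eta^4$. Inequality (5) gives their Theorem 4.4, corrected as in Appendix C.

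**Corollary 4.3 (Sample and communication complexity).** *Assume A and Ł$(p,\mu)$. Let $0<\epsilon\le\Delta_0$ and $b=\mu(\epsilon/2)^p$, and suppose $\zeta^2+4\beta^2\le b/2$. Set $\Lambda=2/\epsilon$ if $p=2$, and $\Lambda=\log(2\Delta_0/\epsilon)$ if $p=1$. Choose*
$$\eta\le\min\Big(\frac1{6L_2},\ \frac{Mb}{6L_2\sigma^2},\ \frac{L_2\sqrt b}{L_3\sigma^2}\Big),\qquad H=\Big\lfloor\frac1{6\eta L_2}\Big\rfloor,\qquad R=\Big\lceil\frac{24L_2\Lambda}\mu\Big\rceil .$$
*Then $\Delta_R\le\epsilon$, with $R\lesssim L_2\Lambda/\mu$ rounds and $RH\lesssim\Lambda/(\eta\mu)$ stochastic gradients per agent.*

*Proof.* We have $\mathcal E\le b(\frac12+\frac13+\frac19)<b$, so the last term of (4) or (5) is at most $\epsilon/2$. Since $\eta H\ge1/(12L_2)$, we have $\kappa R\ge\Lambda$, so the first term is at most $\epsilon/2$ too. By (6), $L_2\Lambda/\mu\ge\log2$, so rounding $R$ up costs only a constant factor. ∎

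## 5 APPLICATION TO FEDPG

FedPG is the algorithm of Section 4 with $f_c=J_c$. Its stochastic gradient averages $B$ independent copies of the truncated REINFORCE estimator
$$\sum_{t<T}\gamma^t\,Y_t\sum_{i\le t}\psi_i,\qquad\psi_i=\nabla\log\pi_\theta(A_i|S_i). \tag{8}$$
LMTM define two versions.

- **S-FedPG** has $\lambda=0$ and $\mathcal T=\mathrm{Id}$.
- **RS-FedPG** has $\lambda>0$ and $\mathcal T(\theta)=\log\mathcal U_\tau(\pi_\theta)$. In each state, $\mathcal U_\tau$ raises to $\tau$ every probability that is at most $\tau/2$, and takes the added mass from one most likely action.

The first lemma supplies Assumption A.

**Lemma 5.1 (Regularity).** *For every $\lambda\ge0$, Assumption A holds with*
$$L_2=8K\Gamma^2,\qquad L_3=77K\Gamma^{5/2},\qquad\sigma^2=4K^2\Gamma^3/B,$$
$$\beta=2K\Gamma\gamma^T\sqrt{T+\Gamma},\qquad\zeta=3K\Gamma^{5/2}\varepsilon_{\mathsf P}+2\Gamma^{3/2}\varepsilon_{\mathsf r}.$$

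The second lemma supplies Assumption Ł. Let $d_c^\pi(s)=\sum_t\gamma^t\,\mathbb P_c^\pi(S_t=s)$ and $J_c^\star=\sup_\theta J_c(\theta)$. For $\lambda=0$, let $a_c^\star$ be an optimal deterministic policy of agent $c$, and define
$$\mu_c(\theta)=\frac{\min_s\pi_\theta(a_c^\star(s)|s)^2}{2|\mathcal S|\,\|d_c^{a_c^\star}/d_c^{\pi_\theta}\|_\infty^2}.$$
For $\lambda>0$, define
$$\bar Q=\Gamma(1+\gamma\lambda\log|\mathcal A|),\qquad\bar\tau=\frac{e^{-\bar Q/\lambda}}{2|\mathcal A|^2}.$$

**Lemma 5.2 (Łojasiewicz inequalities and improvement).** *For every $c$ and $\theta$:*

1. *If $\lambda=0$, then $\|\nabla J_c(\theta)\|^2\ge2\mu_c(\theta)\,(J_c^\star-J_c(\theta))^2$.*
2. *If $\lambda>0$, then $\|\nabla J_c(\theta)\|^2\ge4\lambda(1-\gamma)\rho_{\min}^2\min_{s,a}\pi_\theta(a|s)^2\,(J_c^\star-J_c(\theta))$.*
3. *If $\lambda>0$ and $0<\tau\le\bar\tau$, then $\mathcal U_\tau(\pi_\theta)$ is a policy with all entries at least $\tau/2$, and $J_c(\mathcal U_\tau(\pi_\theta))\ge J_c(\theta)$.*

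LMTM use the threshold
$$\tau_\lambda=\min\Big(\frac13\exp\Big(-\frac{16+8\gamma\lambda\log|\mathcal A|}{\lambda(1-\gamma)^2\rho_{\min}}\Big),\ \frac1{3^8|\mathcal A|^4}\Big).$$
Bounding the minimum by the geometric mean shows $\tau_\lambda\le\bar\tau$, so their algorithm is covered.

**Theorem 5.3 (Global convergence of FedPG).** *Let $\eta H\le1/(48K\Gamma^2)$.*

1. *For S-FedPG, suppose, as LMTM do, that $\mu_c(\theta^r)\ge\mu>0$ almost surely for all $c$ and $r\le R$. Then (4) holds.*
2. *For RS-FedPG with $0<\tau\le\bar\tau$ and $\pi_{\theta^0}\ge\tau/2$, inequality (5) holds with $\mu=\lambda(1-\gamma)\rho_{\min}^2\tau^2/2$. For arbitrary $\theta^0$, it holds with its first term multiplied by $12/11$.*

*In both cases,*
$$\mathcal E\lesssim\underbrace{K^2\Gamma^5\varepsilon_{\mathsf P}^2+\Gamma^3\varepsilon_{\mathsf r}^2+K^2\Gamma^2(T+\Gamma)\gamma^{2T}}_{\mathcal E_0}+\frac{\eta K^3\Gamma^5}{MB}+\frac{\eta^4(H-1)^2K^6\Gamma^{11}}{B^2}.$$

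*Proof.* Insert Lemmas 5.1 and 5.2 into Theorem 4.2. For arbitrary $\theta^0$, use Appendix C, noting that $\mu\le\lambda\le L_2$. ∎

The step-size range contains the one in LMTM's Appendices C and D. Each term of $\mathcal E$ is at most its counterpart there, up to an absolute constant. Their regularized coefficient is our $\mu$ with $|\mathcal S|$ in place of $2$.

**Corollary 5.4 (Complexity of FedPG).** *In the setting of Theorem 5.3, take $p=2$ for S-FedPG and $p=1$ for RS-FedPG. If $0<\epsilon\le\Delta_0$ and $\mu\epsilon^p\gtrsim\mathcal E_0$, then $\Delta_R\le\epsilon$ is achieved with*
$$R\lesssim\frac{K\Gamma^2\Lambda}\mu\quad\text{rounds and}\quad RHB\lesssim\frac\Lambda\mu\max\Big(K\Gamma^2B,\ \frac{K^3\Gamma^5}{M\mu\epsilon^p},\ \frac{K^2\Gamma^{7/2}}{\sqrt{\mu\epsilon^p}}\Big)$$
*trajectories per agent.*

*Proof.* Take the largest step size in Corollary 4.3. For RS-FedPG with arbitrary $\theta^0$, doubling $R$ absorbs the factor $12/11$. ∎

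Thus S-FedPG needs $O(1/\epsilon)$ rounds, with leading sample term $O(1/(M\epsilon^3))$. RS-FedPG needs $O(\log(1/\epsilon))$ rounds, with leading sample term $O(\log(1/\epsilon)/(M\epsilon))$.

## 6 CONCLUSION

The variance bound (2) controls both the noise at the server and the bias created by local steps, so no higher moment is needed. For FedPG, the remaining hypotheses follow from a bound on the complex softmax, a martingale variance bound and the performance difference identity. Two limitations of the original theorem remain. The unregularized result assumes a lower bound on $\mu_c$ along the iterates, and the regularized coefficient is exponentially small in $\Gamma/\lambda$.

## References

- M. Glasgow, H. Yuan and T. Ma (2022). Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*. arXiv:2111.03741.
- S. Kakade and J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
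- S. Labbi, P. Mangold, D. Tiapkin and E. Moulines (2026a). On global convergence rates for federated softmax policy gradient under heterogeneous environments. *AISTATS*. arXiv:2505.23459.
- S. Labbi, D. Tiapkin, P. Mangold and E. Moulines (2026b). Beyond softmax and entropy: convergence rates of policy gradients with f-SoftArgmax parameterization & coupled regularization. *ICLR*. arXiv:2601.12604.
- Y. T. Lee, Z. Song and S. Vempala (2018). Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.
- J. Liu, W. Li and K. Wei (2024). Elementary analysis of policy gradient methods. arXiv:2404.03372.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. *ICML*. arXiv:2005.06392.
- M. Papini, M. Pirotta and M. Restelli (2022). Smoothing policies and safe policy gradients. *Machine Learning*. arXiv:1905.03231.
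- K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi and N. Srebro (2024). The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. *COLT*. arXiv:2405.11667.
- H. Yuan and T. Ma (2020). Federated accelerated stochastic gradient descent. *NeurIPS*.
- R. Yuan, R. M. Gower and A. Lazaric (2022). A general sample complexity analysis of vanilla policy gradient. *AISTATS*. arXiv:2107.11433.

# Supplementary Materials

## A Regularity: proof of Lemma 5.1

Write $J_c=\sum_t\gamma^tj_{c,t}$, where $j_{c,t}(\theta)=\mathbb E_c^{\pi_\theta}[Y_t]$ is a finite sum over paths. We claim that, for all $k\ge1$,
$$\|\nabla^kj_{c,t}\|\le2Kk^k(t+1)^{k/2},\qquad\|\nabla j_{c,t}-\nabla j_{c',t}\|\le2(Kt\,\varepsilon_{\mathsf P}+\varepsilon_{\mathsf r})\sqrt{t+1}. \tag{9}$$

**Complex logits.** Let $z=\theta+\mathrm iy$. When $\|y\|_\infty<\pi/2$, each sum $\sum_ae^{z(s,a)}$ has positive real part. So $\log\pi_z(a|s):=z(s,a)-\operatorname{Log}\sum_{a'}e^{z(s,a')}$ is holomorphic there, and hence so are $\pi_z$ and $j_{c,t}(z)$.

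Now suppose $\|y\|_\infty\le\omega:=(t+1)^{-1/2}$. Then
$$\frac{\pi_z(a|s)}{\pi_\theta(a|s)}=\frac{e^{\mathrm iy(s,a)}}{Z_s},\qquad Z_s=\sum_{a'}\pi_\theta(a'|s)\,e^{\mathrm iy(s,a')} .$$
The number $Z_s$ is an average of points on the arc $\{e^{\mathrm i\phi}:|\phi|\le\omega\}$. Therefore $\frac12\le1-\omega^2/2\le\cos\omega\le|Z_s|\le1$ and $|\arg Z_s|\le1$. Using Bernoulli's inequality, we get on every path
$$|W|\le\Big(1-\frac1{2(t+1)}\Big)^{-(t+1)}\le2,\qquad\text{where }W=\prod_{i=0}^t\frac{\pi_z(A_i|S_i)}{\pi_\theta(A_i|S_i)}.$$
We also get $|\log\pi_z-\log\pi_\theta|\le2+\log2\le4\log|\mathcal A|$.

Rewriting the sum over paths gives
$$j_{c,t}(z)=\mathbb E_c^{\pi_\theta}\Big[W\big(\mathsf r_c(S_t,A_t)-\lambda\log\pi_z(A_t|S_t)\big)\Big].$$
Entropy is at most $\log|\mathcal A|$, so the integrand, once averaged over $A_t$, has modulus at most $2K$. Hence $|j_{c,t}(z)|\le2K$.

As a function of the path, $W$ does not depend on the agent. Replacing $\mathsf r_c$ by $\mathsf r_{c'}$ changes the expectation by at most $2\varepsilon_{\mathsf r}$. Replacing the $t$ transitions one at a time changes the law of $(S_0,A_0,\dots,S_t)$ by at most $t\varepsilon_{\mathsf P}$ in $\ell_1$. Hence $|j_{c,t}(z)-j_{c',t}(z)|\le2(Kt\,\varepsilon_{\mathsf P}+\varepsilon_{\mathsf r})$.

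For real unit vectors $e_1,\dots,e_k$, apply Cauchy's estimate at $z=\theta+\sum_i\xi_ie_i$ with $\|\xi\|_\infty\le\omega/k$. The two bounds just obtained give (9).

**Smoothness, bias and heterogeneity.** Differentiating the sum over paths, and using $\mathbb E\psi_t=0$, gives $\nabla j_{c,t}=\mathbb E[Y_t\sum_{i\le t}\psi_i]$. So the mean of (8) is the partial sum
$$g_c=\sum_{t<T}\gamma^t\nabla j_{c,t}.$$
By (9), the series for $J_c$ may be differentiated term by term. We have $\sum_t\gamma^t(t+1)=\Gamma^2$ and $\sum_t\gamma^t(t+1)^2\le2\Gamma^3$. Cauchy–Schwarz then gives
$$\sum_{t\ge n}\gamma^t\sqrt{t+1}\le\gamma^n\Gamma\sqrt{n+\Gamma},\qquad\sum_{t\ge0}\gamma^t(t+1)^{3/2}\le\sqrt2\,\Gamma^{5/2}. \tag{10}$$
Sum the bounds (9) with weights $\gamma^t$.

- The case $k=2$ gives $L_2$, for both $\nabla J_c$ and $g_c$.
- The case $k=3$ gives $L_3$.
- The case $k=1$, summed over $t\ge T$, gives $\beta$.
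- The bound on differences gives $\zeta$.

**Variance.** Condition on the path up to $S_t$. The probability that $-\log\pi_\theta(A_t|S_t)$ exceeds $\log|\mathcal A|+x$ is at most $e^{-x}$. So the conditional $L^2$ norm of $Y_t$ is at most $1+\lambda(\log|\mathcal A|+\sqrt2)\le K$.

The $\psi_i$ are martingale differences with $\|\psi_i\|^2\le2$. Separating $i<t$ from $i=t$ gives
$$\Big\|Y_t\sum_{i\le t}\psi_i\Big\|_{L^2}\le K\sqrt{2t}+K\sqrt2\le2K\sqrt{t+1}.$$
By (10), the estimator (8) has $L^2$ norm at most $2K\Gamma^{3/2}$. Averaging $B$ independent copies gives $\sigma^2$. ∎

## B Łojasiewicz inequalities and improvement: proof of Lemma 5.2

Drop the index $c$, and write $\pi=\pi_\theta$ and $\pi_s=\pi(\cdot|s)$. Let $V(s)$ be the value of $\pi$ started at $s$. Define
$$Q_s(a)=\mathsf r(s,a)+\gamma\sum_{s'}\mathsf P(s'|s,a)V(s'),\qquad\alpha_s=Q_s-\lambda\log\pi_s-V(s).$$
Bellman's equation says that $\langle\pi_s,\alpha_s\rangle=0$.

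For any policy $\pi'$, add the telescoping sum $\sum_t\gamma^t(\gamma V(S_{t+1})-V(S_t))=-V(S_0)$ to its return. Taking expectations gives
$$J(\pi')-J(\pi)=\sum_sd^{\pi'}(s)D_s,\qquad D_s=\langle\pi'_s,Q_s-\lambda\log\pi'_s\rangle-\langle\pi_s,Q_s-\lambda\log\pi_s\rangle . \tag{11}$$
We rearrange $D_s$ in two ways, the second for positive $\pi'$:
$$D_s=\langle\pi'_s-\pi_s,\alpha_s\rangle-\lambda\,\mathrm{KL}(\pi'_s\|\pi_s), \tag{12}$$
$$D_s=\langle\pi'_s-\pi_s,Q_s-\lambda\log\pi'_s\rangle+\lambda\,\mathrm{KL}(\pi_s\|\pi'_s). \tag{13}$$
Take $\pi'=\pi_{\theta'}$ in (11) and (12), and let $\theta'\to\theta$. The divergence is of second order and $d^{\pi'}\to d^\pi$. Therefore
$$\frac{\partial J}{\partial\theta(s,a)}=d^\pi(s)\,\pi(a|s)\,\alpha_s(a). \tag{14}$$

**Part 1.** Take $\pi'=a^\star$. By (11), (12), (14) and Cauchy–Schwarz,
$$J^\star-J(\theta)\le\sum_sd^{a^\star}(s)\,\alpha_s(a^\star(s))\le\frac{\|d^{a^\star}/d^\pi\|_\infty}{\min_s\pi(a^\star(s)|s)}\sqrt{|\mathcal S|}\;\|\nabla J(\theta)\| .$$

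**Part 2.** The vector $x=\pi'_s-\pi_s$ sums to zero. So $\|x\|^2\le\|x\|_\infty\|x\|_1\le\frac12\|x\|_1^2\le\mathrm{KL}(\pi'_s\|\pi_s)$. By (12), (14) and $d^\pi\ge\rho_{\min}$,
$$D_s\le\|x\|\,\|\alpha_s\|-\lambda\|x\|^2\le\frac{\|\alpha_s\|^2}{4\lambda}\le\frac{\|\nabla J(\theta)\|^2}{4\lambda\rho_{\min}^2\min_{s',a}\pi(a|s')^2}.$$
Insert this in (11), use $\sum_sd^{\pi'}(s)=\Gamma$, and take the supremum over $\pi'$.

**Part 3.** Let $\pi'=\mathcal U_\tau(\pi)$, and let $\hat a$ be the action that gives up mass in state $s$. It keeps probability
$$\pi'_s(\hat a)\ge\frac1{|\mathcal A|}-|\mathcal A|\tau\ge\frac1{2|\mathcal A|}\ge\tau e^{\bar Q/\lambda}.$$
So $\pi'$ is a policy with entries at least $\tau/2$. Since $0\le V\le\Gamma(1+\lambda\log|\mathcal A|)$, we have $0\le Q_s\le\bar Q$. By (13),
$$D_s\ge\sum_{a:\,\pi_s(a)\le\tau/2}\big(\tau-\pi_s(a)\big)\Big[Q_s(a)-Q_s(\hat a)+\lambda\log\frac{\pi'_s(\hat a)}\tau\Big]\ge0 .$$
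Now (11) gives $J(\pi')\ge J(\pi)$. ∎

## C Comparison with the original statements

**Arbitrary initialization.** Suppose the Łojasiewicz inequality holds only for $r\ge1$. If $p=1$, assume $\mu\le L_2$; otherwise (6) gives $\Delta_r=0$ for all $r\ge1$. Then (4) and (5) hold with their first terms multiplied by $12/11$.

To see this, we may assume $R\ge1$ and $w_R>0$, so that $\kappa\delta^{p-1}\le1/12$ as before. Lemma 4.1 gives $\Delta_1\le\Delta_0+\kappa\delta^p$, hence $w_1\le\Delta_0$. Now run the proof of Theorem 4.2 from $r=1$. For $p=1$, use $(1-\kappa)^{-1}\le12/11$. For $p=2$, the bound $\kappa w_1\le1/12$ gives
$$\frac1{w_R}\ge\frac1{w_1}+(R-1)\kappa\ge\frac{11}{12}\Big(\frac1{\Delta_0}+R\kappa\Big).$$

**The extra factor $1/L_2$.** The last term of LMTM's Theorem 4.4 is printed as $\eta^4L_3^2H^2\sigma_4^4/(\mu L_2)$. Unrolling their recursion gives $\eta^4L_3^2H^2\sigma_4^4/\mu$. This is also the form in their Appendix D, and it is implied by (5).

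The printed form cannot hold with an absolute constant. Give every agent the strictly concave function $f(x)=x\tanh1-\log\cosh(x+1)$, with independent, symmetric $\pm1$ gradient noise. Let $\mathcal T$ be the projection onto $[-1,1]$. Start at the maximizer $\theta^0=0$, with $H=2$, $R=1$ and a small fixed $\eta$. All of LMTM's assumptions hold, and $\zeta=\beta=\Delta_0=0$.

Each local endpoint has mean $\frac\eta2(f'(\eta)+f'(-\eta))$, which is nonzero because $f'''(0)\ne0$. So $\Delta_1$ has a positive limit as $M\to\infty$, while only the last term of the printed bound survives. Now multiply $f$ and the noise by $C$, and divide $\eta$ by $C$. The iterates, the step-size conditions and the printed term are unchanged, but $\Delta_1$ is multiplied by $C$. Letting $C\to\infty$ gives a contradiction.

**The regularized complexity bound.** Corollary 5.4 differs from the printed Corollary 5.3 of LMTM in two places where it is not at least as strong.

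- Their third sample term inherits the extra $1/L_2$ and has the factor $K^{3/2}\Gamma^{7/2}$. Their convergence bound in Appendix D yields $K^2\Gamma^5$. Our factor $K^2\Gamma^{7/2}$ improves on the latter, and matches the printed one when $\lambda\log|\mathcal A|$ is bounded.
- The truncation term in their condition on $\epsilon$ omits a factor $1/\mu$. That factor is present in their Corollary 4.5 and in their convergence bound in Appendix D, and we keep it.
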